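# Minimax Range Recovery for Non-Line-of-Sight Localization on Arbitrary Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Squared distances are measured along the $m$ links of a network, each of length at most $r$, in Gaussian noise of known variance $\sigma^2$. Independently and with probability at most $\alpha<1$, each link is non-line-of-sight (NLOS). It then carries an arbitrary nonnegative bias that is independent of the noise. The NLOS links are not identified.

We determine how accurately the true squared lengths can be recovered on every measurement graph. For fixed positive $\alpha$ and $\sigma/r^2$, the minimax mean absolute error is of order
$$\frac{\sigma}{m}\sum_{e}\frac{1}{\log^{3/2}(1+D_e)},$$
where $D_e$ is the smallest degree of a non-anchor endpoint of link $e$. The constants depend on neither the graph nor the dimension. The lower bound treats the graph as fixed in advance and assumes that the anchors, if any, leave some slack. The upper bound is attained by $O(m)$ semidefinite programs and needs no anchors, rigidity or non-contractibility. We deduce order-optimal position errors for dense, evenly spread radio-range networks with boundary anchors, and for well-conditioned, fully connected networks without anchors.

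***Keywords:*** Non-line-of-sight localization, semidefinite programming, minimax estimation, one-sided contamination.

## I. Introduction

Indoor positioning and sensor networks require coordinates to be inferred from an incomplete set of ranges. For line-of-sight (LOS) ranges, semidefinite programming (SDP) is well understood. The relaxation of Biswas and Ye [2] is exact on uniquely localizable networks [3], and Javanmard and Montanari [4] bound the error of an SDP on random geometric graphs under bounded noise.

Indoors, however, most signals may arrive by an indirect path, which makes the measured range too long. Ekambaram, Fanti and Ramchandran [1] treat these NLOS biases as free nonnegative parameters of an SDP. Without thermal noise, they prove that it is exact when the LOS network is *non-contractible*, meaning that no other placement, in any dimension, avoids lengthening some LOS link. This forces every node into the convex hull of the anchors. They leave the effect of thermal noise open.

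Behind that question lies a more basic one: how much of the thermal noise can any algorithm average out when the biases are arbitrary and unidentified? The standard Cramér–Rao analyses [5], [6] take the status of each link as known. Robust convex estimators have been developed for outlying ranges [7], [8], but we know of no optimality result for a network in which most links may be biased.

We answer the question for link lengths on every graph, assuming independent LOS events and Gaussian noise of known variance. Up to a term polynomially small in $D_e$, a link $e$ contributes an error of order at most
$$\sigma\,\frac{\operatorname{artanh}^2\sqrt\alpha}{\log^{3/2}(1+D_e)}$$
to the total (Theorem 1). For fixed $\alpha$ and $\sigma/r^2$, a graph fixed in advance, and anchors that leave some slack, no estimator does better by more than a constant factor (Theorem 2). So the noise can be averaged out for every $\alpha<1$, even on contractible networks, but only logarithmically fast. Consistency extends to every known noise law (Theorem 3). Theorems 4 and 5 convert lengths to positions in two standard settings.

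The closest earlier work is by Carpentier, Delattre, Roquain and Verzelen [9]. They found the rate $\log^{-3/2}n$, and its dependence on $\alpha$, for estimating one real number from $n$ Gaussian samples with nonnegative shifts. Our score function and moment-matching construction are variants of theirs. Efficient multivariate mean estimation with two-sided shifts is treated in [10].

Their estimator scans the real line, which has no efficient analogue for a network with many coupled unknowns. We show that a suitable nonconvex loss has no bad stationary points on the SDP feasible set, whatever the graph. We also construct biases that hide the displacements of all nodes at once, each at the scale set by its own degree.

## II. Problem Setup

There are $N$ *agents* at unknown locations $x_i\in\mathbb R^k$ and any number of *anchors*, possibly none, at known locations. The measurement graph $G$ has $m$ links. Every link has an agent endpoint and every agent has a link. A placement is *admissible* if every link $e$ has length $d_e\le r$, where $r$ is known. The graph is fixed in advance, so a missing link carries no information. The upper bounds do not depend on this convention.

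As in [1], we observe
$$y_e=d_e^2+b_e+n_e .$$
The LOS indicators $I_e\in\{0,1\}$ are unobserved and independent, with $\mathbb P(I_e=1)\ge1-\alpha$ for some $\alpha\in(0,1)$. The biases satisfy $b_e\ge0$, and $b_e=0$ when $I_e=1$. They may otherwise depend arbitrarily on the placement and on all the indicators. The $n_e$ are i.i.d. $\mathcal N(0,\sigma^2)$ and independent of $(I,b)$, and $\sigma$ is known.

Write $\operatorname{avg}_e$ for the average over links. The error of an estimate $\hat\ell\in\mathbb R^m$ and the minimax risk are
$$\operatorname{err}(\hat\ell)=\operatorname{avg}_e|\hat\ell_e-d_e^2|,\qquad \mathcal R(G)=\inf_{\hat\ell}\ \sup\ \mathbb E\operatorname{err}(\hat\ell).$$
The supremum is over admissible placements and allowed laws of $(I,b)$.

Let $D=m/N$, and let $D_e$ be the smallest degree of an agent endpoint of $e$. Put
$$\rho=\rho(\alpha)=\operatorname{artanh}^2\sqrt\alpha,\qquad h(x)=\log^{-3/2}(1+x).$$
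We will use the elementary facts
$$\cosh^2\sqrt\rho=\frac1{1-\alpha},\qquad \alpha\le\rho\le\frac{\alpha}{1-\alpha},\qquad \sqrt\rho\le\frac12\log\frac4{1-\alpha}.\tag{1}$$
Unless stated otherwise, $c$ and $C$ are positive absolute constants.

## III. SDP Relaxation

We use the usual relaxation [1], [2]. Let $\hat X\in\mathbb R^{N\times k}$ have rows $\hat x_i^T$, and let $Y\succeq\hat X\hat X^T$. For links between agents $i,j$, and between an agent $i$ and an anchor $a$, set
$$\ell_{ij}=Y_{ii}+Y_{jj}-2Y_{ij},\qquad \ell_{ia}=Y_{ii}-2a^T\hat x_i+\|a\|^2 .$$
Let $K$ be the convex set of the resulting vectors $\ell$ that satisfy $\ell_e\le r^2$ for all $e$. Equivalently, $\ell$ lists the squared link lengths of points $z_i\in\mathbb R^{k+N}$, with the anchors at $(a,0)$ and with $\hat x_i$ the projection of $z_i$ to $\mathbb R^k$. The true vector $(d_e^2)$ lies in $K$.

Although it has no rank constraint, $K$ cannot overfit when $D$ is large.

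**Lemma 1.** *Let $f_e:[0,r^2]\to\mathbb R$ be independent random functions with $|f_e|\le B$ and Lipschitz constant at most $B/r^2$. Let $\bar f_e=\mathbb Ef_e$. Then*
$$\mathbb E\sup_{\ell\in K}\big|\operatorname{avg}_e\big(f_e(\ell_e)-\bar f_e(\ell_e)\big)\big|\le CBD^{-1/2}.$$

*Proof.* Put $c_e=\exp(-\ell_e/r^2)$. Then $f_e(\ell_e)-f_e(0)$ is a $3B$-Lipschitz function of $1-c_e$ that vanishes at zero. Let $\xi_e$ be independent uniform signs. Symmetrization and the contraction principle [11, Thm. 4.12] bound the left side by
$$CB\Big(m^{-1/2}+\frac1m\,\mathbb E\sup_{\ell\in K}\Big|\sum_e\xi_ec_e\Big|\Big).$$

The Gaussian kernel is positive definite. Hence $c_{ij}=\langle\phi(z_i),\phi(z_j)\rangle$ for a fixed map $\phi$ into the unit sphere of a Hilbert space. The anchor links contribute at most
$$\sum_i\mathbb E\Big\|\sum_{a\sim i}\xi_{ia}\phi(a,0)\Big\|\le\sum_i\sqrt{\deg i}\le\sqrt{2Nm}$$
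to the expected supremum.

By Grothendieck's inequality, the other links contribute at most $C\,\mathbb E\max\sum_{i<j,\ i\sim j}\xi_{ij}u_iv_j$, where the maximum is over $u,v\in\{\pm1\}^N$. This is a maximum of $4^N$ Rademacher sums with at most $m$ terms each, so its mean is at most $C\sqrt{Nm}$. ∎

Grothendieck's inequality is used in this way in [12], [13]. The Gaussian kernel makes the bound depend only on the link lengths, and not on the diameter of the network.

### A. Noiseless case

The case $\sigma=0$ shows why non-contractibility is unnecessary. As in maximum variance unfolding [14], let $\hat\ell$ maximize $\sum_e\ell_e$ over $\ell\in K$ subject to $\ell_e\le y_e$. Put $t_e=\hat\ell_e-d_e^2$.

The truth is feasible, so $\operatorname{avg}_et_e\ge0$, and therefore $\operatorname{err}(\hat\ell)\le2\operatorname{avg}_e(t_e)_+$. No LOS link is lengthened, so $f_e(\ell)=I_e(\ell-d_e^2)_+$ vanishes at $\hat\ell_e$. Lemma 1 gives
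$$\mathbb E\operatorname{err}(\hat\ell)\le\frac{Cr^2}{(1-\alpha)\sqrt D}.$$

### B. Noisy case

With noise, we replace the hard constraints by a *score* $\psi$. This is a continuously differentiable function with $|\psi|\le A$ and $|\psi'|\le A/r^2$, where $A\ge1$. It need not be monotone, so the associated loss need not be convex. For $D\ge1$, the following Frank–Wolfe iteration (cf. [15]) finds an approximate stationary point.

> **Algorithm 1.** Set $\varepsilon=Ar^2D^{-1/2}$ and start from any $\ell\in K$.
> 1. Compute the weights $w_e=\psi(\ell_e-y_e)$.
> 2. By SDP, find $\ell'\in K$ minimizing $\operatorname{avg}_ew_e\ell'_e$ to within $\varepsilon$.
> 3. If $\operatorname{avg}_ew_e(\ell_e-\ell'_e)\le\varepsilon$, return $\hat\ell=\ell$. Otherwise replace $\ell$ by $\ell+D^{-1/2}(\ell'-\ell)$ and go to step 1.

The pair $(\hat X,Y)$ is updated along with $\ell$. The accuracy is governed by the smoothed score
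$$s(t)=\mathbb E\,\psi(t-n_e).$$
It should push gently outward on links that are too short and pull strongly on links that are too long.

**Lemma 2.** *Algorithm 1 makes at most $2D$ updates. Suppose that $\gamma,\delta>0$ and that, on $(-\infty,r^2]$,*

- *(a) $s(t)\ge-1$;*
- *(b) $s(t)\le0$ for $t\le0$, and $s(t)\le-\gamma$ for $t\le-\delta$;*
- *(c) $(1-\alpha)(1+s(t))-1$ is at least $-40\gamma$ for $t\ge0$, and at least $\gamma$ for $t\ge\delta$.*

*Then $\mathbb E\operatorname{err}(\hat\ell)\le41\delta+CAr^2D^{-1/2}/\gamma$. This holds for i.i.d. noise with any law.*

*Proof.* Let $\Psi'=\psi$. The loss $\operatorname{avg}_e\Psi(\ell_e-y_e)$ varies by at most $Ar^2$ over $K$. By Taylor's formula, each update lowers it by at least
$$D^{-1/2}\varepsilon-\frac{Ar^2}{2D}=\frac{Ar^2}{2D}.$$
This bounds the number of updates. Since the truth lies in $K$, the output satisfies
$$\operatorname{avg}_e(\hat\ell_e-d_e^2)\,\psi(\hat\ell_e-y_e)\le2\varepsilon.\tag{2}$$

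For $\ell\in[0,r^2]$, write $t=\ell-d_e^2$ and define
$$f_e(\ell)=t\,\psi(\ell-y_e),\qquad g_e(\ell)=t_+\big(I_e(1+s(t))-1\big).$$
Given $(I,b)$, the $f_e$ are independent, with means $t\,s(t-b_e)$. By (a) and (b), for every allowed bias,
$$t\,s(t-b_e)\ge g_e(\ell)+\gamma(-t-\delta)_+ .\tag{3}$$
The $g_e$ are independent and do not involve the biases. By (a) and (c), their means satisfy
$$\bar g_e(\ell)+\gamma(-t-\delta)_+\ge\gamma(|t|-41\delta).\tag{4}$$

Apply Lemma 1 with $B=4Ar^2$ to $(f_e)$, conditionally on $(I,b)$, and also to $(g_e)$. Let $Z_1$ and $Z_2$ be the two suprema. Combining (2), (3) and (4) at $\hat\ell$ gives
$$\gamma\big(\operatorname{err}(\hat\ell)-41\delta\big)\le2\varepsilon+Z_1+Z_2.$$
Now take expectations. ∎

The next two theorems are the main result.

**Theorem 1.** *The following hold for every graph, dimension and admissible placement, every $\alpha\in(0,1)$ and every $\sigma\ge0$. Neither estimator uses $\alpha$.*

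*(i) If $D\ge1$, one run of Algorithm 1 with an explicit score (after adding artificial noise when $\sigma$ is very small) returns $\hat\ell\in K$ with*
$$\mathbb E\operatorname{err}(\hat\ell)\le C\Big(\sigma\rho\,h(D)+\frac{\sigma+r^2}{1-\alpha}\,D^{-1/100}\Big).\tag{5}$$

*(ii) Running it separately on links of similar $D_e$ uses $O(m)$ SDPs and gives*
$$\mathbb E\operatorname{err}(\hat\ell)\le C\operatorname{avg}_e\Big(\sigma\rho\,h(D_e)+\frac{\sigma+r^2}{1-\alpha}\,D_e^{-1/200}\Big).$$

*Proof.* We build a band-limited function $s$ that satisfies the conditions of Lemma 2 and deconvolve it to obtain $\psi$. See Appendix A. ∎

**Theorem 2.** *Suppose that some placement has all links of length at most $r/2$, which is automatic without anchors. Then*
$$\mathcal R(G)\ge c\,\operatorname{avg}_e\min\{\sigma\rho\,h(D_e),\ \sigma,\ r^2\}.$$

*Proof.* Every agent is displaced at random, and each link receives two independent biases, one to hide each endpoint. See Appendix B. ∎

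Since $x^{-1/200}\le Ch(x)$ and $h(x)\le C$ for $x\ge1$, the two bounds match.

**Corollary.** *Fix $\alpha\in(0,1)$ and $\sigma/r^2>0$. For every graph and every set of anchors satisfying the hypothesis of Theorem 2,*
$$\mathcal R(G)\asymp\sigma\operatorname{avg}_e\log^{-3/2}(1+D_e),$$
*with constants that depend only on $\alpha$ and $\sigma/r^2$.*

*Remark 1.* The logarithm is the price of not identifying the NLOS links. If the $I_e$ are revealed, one can minimize $\sum_eI_e|\ell_e-y_e|$ over $K$. For fixed $\alpha,\sigma,r$, the expected excess loss of a link is at least a constant times $(\ell_e-d_e^2)^2$. Lemma 1 then gives error $O(D^{-1/4})$.

*Remark 2.* The SDP of [1] is not consistent under thermal noise. Place one agent at $0$ on a line, with equally many anchors at $-1$ and $+1$. Give the NLOS links to $+1$ the bias $1$, and all other links the bias $0$. As the number of anchors grows, the normalized objective, minimized over the other variables, tends to a positive multiple of
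$$\mathbb E(x^2+2x-n)_+^2+\mathbb E(x^2-2x-b-n)_+^2 .$$
This convex function has a positive derivative at $0$, so the minimizers stay away from the truth.

### C. Other noise laws

Consistency does not require the noise to be Gaussian.

**Theorem 3.** *Let the noise be i.i.d. with any known law. For all $\alpha\in(0,1)$ and $r,\delta>0$, there are a score and a constant $C'$ such that Algorithm 1 satisfies*
$$\mathbb E\operatorname{err}(\hat\ell)\le41\delta+C'D^{-1/2}$$
*on every admissible network with $D\ge1$.*

*Proof.* We claim that the functions $t\mapsto\mathbb E\varphi(t-n_e)$, for $\varphi\in C_c^\infty(\mathbb R)$, are dense in $C_0((-\infty,r^2])$. Otherwise a nonzero finite signed measure $\lambda$ on this half-line annihilates them all. Its Fourier transform then vanishes near the origin, where the characteristic function of the noise is nonzero. But this transform extends continuously to a closed half-plane and is analytic in its interior. By Schwarz reflection it vanishes identically, a contradiction.

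Let $s_0$ equal $-1/2$ for $t\le0$, equal $3/(1-\alpha)$ for $t\ge\delta$, and be linear in between. By the claim, some score $\psi=\varphi-1/2$ has $|s-s_0|\le1/4$ on $(-\infty,r^2]$. Lemma 2 applies with $\gamma=1/4$. ∎

## IV. Node Locations

Passing from lengths to positions requires a geometric assumption, since an arbitrary graph need not even be connected. We consider two settings. The proofs are in Appendix C.

### A. Radio-range networks

*Definition.* Let $r\le1/8$, $\nu\ge1$ and $\Lambda\ge2$. An admissible network in $[0,1]^k$ is *$(\nu,\Lambda)$-regular* if:

- the anchors are the nodes within distance $r$ of the boundary;
- any two nodes within distance $r/2$, not both anchors, are linked;
- every closed axis-parallel cube of side $r_0=r/(20\sqrt k)$ in $[0,1]^k$ contains between $\nu$ and $\Lambda\nu$ nodes.

Such a network has $D\asymp\nu$. In this subsection, constants may depend on $k$ and $\Lambda$.

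**Theorem 4.** *In a $(\nu,\Lambda)$-regular network, every $\ell\in K$ and its associated $\hat X$ satisfy*
$$\frac1N\sum_i\|\hat x_i-x_i\|\le\frac{C}{r^2}\operatorname{err}(\ell).$$
*Conversely, for every $r\le1/8$ and $\nu\ge\nu_0(k)$, there is a graph with anchors that has two $(\nu,2)$-regular placements with the following property. On one of them, under some allowed biases, any given estimator has expected mean position error at least*
$$\frac{c}{r^2}\min\{\sigma\rho\,h(m),\ \sigma,\ r^2\}.$$

Fix $\alpha$, $\sigma/r^2>0$ and $\beta>0$. If $D\ge N^\beta$, then $\log m\asymp\log D$. By (5), the worst-case mean position error over such regular networks is therefore of order $\sigma r^{-2}\log^{-3/2}N$ for large $N$, and Algorithm 1 attains it.

### B. Networks without anchors

A network without anchors is always contractible, so the guarantee of [1] does not apply. Here positions are compared after the best rigid motion, with reflections allowed.

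**Theorem 5.** *Let $G$ be complete, with $N\ge3$ and no anchors. Consider the placements of diameter at most $r$ whose empirical covariance is at least $\lambda r^2I_k$, where $\lambda>0$. Assume that one of them has diameter at most $3r/4$ and covariance at least $4\lambda r^2I_k$. Then, for $\sigma>0$, the minimax mean position error is of order*
$$\frac{\sigma}{r\log^{3/2}N},$$
*with constants depending only on $\alpha$, $\sigma/r^2$, $k$ and $\lambda$. It is attained by Algorithm 1 followed by classical multidimensional scaling.*

## V. Conclusion

With Gaussian noise and arbitrary, unidentified NLOS biases on a random set of links, the attainable accuracy of link lengths is determined by the degrees at the ends of the links. A sequence of SDPs attains it without any condition on the geometry.

Our constants are large, so the results concern rates, and we make no claim about performance on small networks. The upper and lower bounds need not match when $\sigma/r^2$, $\alpha$ or $1-\alpha$ is polynomially small in the degrees. The position rate of radio-range networks with $D=N^{o(1)}$ also remains open.

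## Appendix A. Proof of Theorem 1

Throughout the appendices, $T_j$ is the Chebyshev polynomial of degree $j$.

**Lemma 3.** *For every integer $q\ge2$ and every $\sigma>0$, there is a smooth $\psi$ with $|\psi|\le\exp(3q)$ and $|\psi'|\le\exp(3q)/\sigma$ whose Gaussian smoothing $s$ satisfies, with $w=q^{3/2}t/\sigma$,*
$$-1\le s(t)\le-\tfrac1{40}\min\{1,|w|\}\qquad(t\le0),$$
$$1+s(t)\ge\cosh\big(\tfrac14\sqrt{\min\{w,q^2\}}\big)\qquad(t\ge0).$$

*Proof.* Consider the polynomial of degree $q-1$
$$F(u)=q^{-2}\sum_{a,b=1}^qT_{|a-b|}(1+2u).$$
The mean of $(a-b)^2$ over this sum is $(q^2-1)/6\ge q^2/8$.

For $u=-\sin^2\varphi$ with $0\le\varphi\le\pi/2$, we have
$$F(u)=\frac{\sin^2q\varphi}{q^2\sin^2\varphi}\ge0,\qquad 1-F(u)=\frac2{q^2}\sum_{a,b}\sin^2\big((a-b)\varphi\big).$$
If $q\varphi\le\pi/2$, the bound $\sin x\ge2x/\pi$ gives $1-F(u)\ge q^2\varphi^2/\pi^2$. Otherwise $F(u)\le(q\sin\frac{\pi}{2q})^{-2}\le1/2$. Hence
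$$0\le F(u)\le1-\tfrac1{10}\min\{1,q^2|u|\}\qquad(-1\le u\le0).\tag{6}$$

For $u=\sinh^2\varphi\in[0,1]$ with $\varphi\ge0$, we have $0.88\sqrt u\le\varphi\le1$, and $F(u)$ is the mean of $\cosh(2(a-b)\varphi)$. Since $x\mapsto\cosh\sqrt x$ is convex, Jensen's inequality gives the lower bound in
$$\cosh(q\sqrt u/2)\le F(u)\le\exp(2q)\qquad(0\le u\le1).\tag{7}$$

Next let
$$u(v)=\frac2\pi\int_0^v\frac{1-\cos x}{x^2}\,dx,\qquad S(t)=F\Big(u\Big(\frac t{\sigma\sqrt q}\Big)\Big).$$
The function $u$ is odd, increasing, and entire of exponential type $1$. On the real line it satisfies $\frac14\min\{|v|,1\}\le|u(v)|\le1$. By (6) and (7), the function $s=S-1$ satisfies the two claimed inequalities.

The function $S$ has exponential type at most $\sqrt q/\sigma$ and is bounded by $\exp(2q)$ on $\mathbb R$. Bernstein's inequality [16, Ch. 11] therefore gives
$$|S^{(j)}|\le(\sqrt q/\sigma)^j\exp(2q).$$
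Define $\psi$ by the inverse heat series, as in the corrected-score method [17]:
$$\psi=-1+\sum_{j\ge0}\frac{(-\sigma^2/2)^j}{j!}\,S^{(2j)}.$$
Then $|\psi+1|\le\exp(5q/2)$ and $|\psi'|\le(\sqrt q/\sigma)\exp(5q/2)$, which imply the stated bounds.

Finally, Taylor expansion gives $\mathbb E\psi(t-n_e)=\sum_i(\sigma^2/2)^i\psi^{(2i)}(t)/i!$. The resulting double series converges absolutely and sums to $S(t)-1$. ∎

*Proof of (i).* Put $\kappa=D^{-1/100}$. Every point of $K$ has error at most $r^2$. So (5) is trivial if $1-\alpha<\kappa$ or if $D$ is below an absolute constant; in the latter case use $\psi=0$. Assume that neither holds.

Let $\sigma'=\max\{\sigma,\kappa r^2\}$, and add independent Gaussian noise so that the noise level becomes $\sigma'$. Use the score of Lemma 3 for $\sigma'$ and $q=\lfloor(\log D)/24\rfloor$. We may take $A=D^{1/8}/\kappa$.

For the analysis, put $\alpha'=\max\{\alpha,\kappa\}$ and $\rho'=\rho(\alpha')$. The model also holds with $\alpha'$ in place of $\alpha$. By (1), for large $D$,
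$$8\sqrt{\rho'}\le8\log2+\frac{\log D}{25}\le q .$$
Take $\gamma=\alpha'/40$ and $\delta=64\sigma'\rho'/q^{3/2}$. Conditions (a) and (b) of Lemma 2 follow from Lemma 3 and $\rho'\ge\alpha'$. For (c), we have $1+s(t)\ge1$ when $t\ge0$, and
$$1+s(t)\ge\cosh(2\sqrt{\rho'})=\frac{1+\alpha'}{1-\alpha'}\qquad\text{when }t\ge\delta .$$
Lemma 2 now gives
$$\mathbb E\operatorname{err}(\hat\ell)\le C\sigma'\rho'h(D)+Cr^2D^{-3/8}\kappa^{-2}.$$
By (1), $\sigma'\rho'\le\sigma\rho+C\kappa(\sigma+r^2)/(1-\alpha)$. This proves (5). ∎

*Proof of (ii).* Let $E_j=\{e:2^j\le D_e<2^{j+1}\}$, and let $N_j$ be the number of agents of degree at least $2^j$. The subnetwork formed by $E_j$ has at most $N_j$ agents.

If $E_j$ is nonempty and $|E_j|\ge2^{j/2}N_j$, apply (i) to this subnetwork. Its ratio of links to agents is at least $2^{j/2}\ge\sqrt{D_e/2}$ for every $e\in E_j$. Its links therefore contribute the claimed amount, at a cost of $O(|E_j|)$ SDPs.

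On the remaining classes, return zero. The number of links in them is at most
$$\sum_j2^{j/2}N_j\le4\sum_i\sqrt{\deg i}\le8\sum_eD_e^{-1/2}.$$
Each has error at most $r^2$, so the second term of the bound absorbs them. ∎

## Appendix B. Proof of Theorem 2

The following lemma is an explicit form of the moment-matching method of [9], [18].

**Lemma 4.** *Let $q\ge1$ be an integer, $W=\sigma\sqrt q/3>0$ and $\theta(q)=W\min\{1,\rho/(4q^2)\}$. There are probability measures $P_t$, for $0\le t\le\theta(q)$, such that $P_t$ is supported on $[t,\infty)$, $P_t(\{t\})\ge\sqrt{1-\alpha}$, and*
$$\operatorname{TV}\big(P_t*\mathcal N(0,\sigma^2),\ P_{t'}*\mathcal N(0,\sigma^2)\big)\le\exp(-q/2)\quad\text{for all }t,t'.$$

*Proof.* Write $\theta=\theta(q)$ and $p=\sqrt{1-\alpha}$. Let $L_0,\dots,L_q$ be the Lagrange polynomials for the nodes
$$w_j=\theta+\frac W2\Big(1-\cos\frac{\pi j}q\Big).$$
The product formula shows that $0\le(-1)^jL_j(t)\le(-1)^jL_j(0)$ for $t\in[0,\theta]$.

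The polynomial $T_q(1-2(t-\theta)/W)$ equals $(-1)^j$ at $w_j$. Interpolating it and the constant $1$ gives
$$\sum_{j\text{ even}}L_j(0)=\frac{1+T_q(1+2\theta/W)}2\le\cosh^2\big(q\sqrt{\theta/W}\big)\le\cosh\sqrt\rho=\frac1p .$$
So there is a probability vector $\pi$ with $\pi_j\ge pL_j(t)$ for all $j$ and all $t\in[0,\theta]$. Set
$$P_t=p\,\delta_t+\sum_j\big(\pi_j-pL_j(t)\big)\,\delta_{w_j}.$$
This is a probability measure with the required atom and support. Its first $q$ moments are those of $\sum_j\pi_j\delta_{w_j}$, whatever $t$ is.

After a common translation, all the $P_t$ are supported on $[-W,W]$. Let $\Delta_j$ be the difference between the $j$th moments of $P_t$ and $P_{t'}$. Then $|\Delta_j|\le2W^j$, and $\Delta_j=0$ for $j\le q$. Expanding the Gaussian mixtures in Hermite polynomials and applying Cauchy–Schwarz gives
$$\operatorname{TV}^2\le\frac14\sum_{j>q}\frac{\Delta_j^2}{\sigma^{2j}j!}\le\sum_{j>q}\frac{(q/9)^j}{j!}\le\sum_{j>q}3^{-j}\le\exp(-q).\qquad∎$$

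We may assume $\sigma>0$. For each agent, set
$$q_i=\lceil2\log(4\deg i)\rceil,\qquad\theta_i=\min\{r^2,\theta(q_i)\}.$$
Then $\theta_i\ge c\min\{\sigma\rho\,h(\deg i),\sigma,r^2\}$.

Fix a unit vector $v$, a placement $X^0$ whose links have length at most $3r/4$, and numbers $0\le\eta_i\le\theta_i/(8r)$. Draw independent uniform signs $\tau_i$ and place the agents at
$$x_i=x_i^0+\tau_i\eta_iv .$$
All these placements are admissible.

*The biases.* Consider a link $e=ij$ between agents with $\deg i\le\deg j$. Write its squared length as
$$d_e^2(\tau_i,\tau_j)=d_e^2(\tau_i,1)+\big[d_e^2(\tau_i,\tau_j)-d_e^2(\tau_i,1)\big].$$
The first term varies by at most $4r\eta_i$. The bracket has absolute value at most $4r\eta_j$. Hence $d_e^2=c_e+t+t'$, where $c_e$ is constant, $t\in[0,\theta_i]$ depends only on $\tau_i$, and $t'\in[0,\theta_j]$.

Draw $V\sim P_t$ from the family of Lemma 4 with $q=q_i$, and independently $V'\sim P_{t'}$ from the family with $q=q_j$. Set
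$$b_e=(V-t)+(V'-t').$$
For a link to an anchor, omit $t'$ and $V'$. Make all these draws independently across links. Then $b_e\ge0$ and $\mathbb P(b_e=0)\ge1-\alpha$, so the biases are allowed with $I_e=\mathbf 1\{b_e=0\}$.

We have $y_e=c_e+V+V'+n_e$, and convolution does not increase total variation. Flipping $\tau_j$ therefore changes the law of $y_e$ by at most $1/(4\deg j)$. Flipping $\tau_i$ changes it by at most
$$\frac1{4\deg i}+\frac1{4\deg j}\le\frac1{2\deg i}.$$
Summing over the links at an agent, flipping any one sign changes the law of all the data by at most $1/2$.

*The risk.* Let $e=ij$, where $i$ is an agent with $\deg i=D_e$. Flipping $\tau_i$ changes $d_e^2$ by $4\eta_i|\langle v,x_i^0-x_j\rangle|$. Condition on the other signs. By Le Cam's two-point bound, every estimator has mean error at least a quarter of this change. Averaging over the other signs with Jensen's inequality, and then over links, gives
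$$\mathbb E\operatorname{err}(\hat\ell)\ge\operatorname{avg}_{e=ij}\ \eta_i\,|\langle v,x_i^0-x_j^0\rangle|.\tag{8}$$

Finally, take $\eta_i=\theta_i/(8r)$. Start from a placement with links of length at most $r/2$, and obtain $X^0$ by shifting each agent independently by $\pm rv/8$. Each factor $|\langle v,x_i^0-x_j^0\rangle|$ then has mean at least $r/8$. For some choice of shifts, the right side of (8) is at least $\frac1{64}\operatorname{avg}_{e=ij}\theta_i$. ∎

## Appendix C. Proofs of Theorems 4 and 5

*Theorem 4, upper bound.* Let $x$ be a point at distance at least $r_0$ from the boundary. Consider the $2^k$ axis-parallel cubes of side $r_0$ with vertex $x$, and the centroid of the nodes in each. There is one centroid in each closed orthant at $x$, so $x$ lies in their convex hull. Hence there is a probability measure $\mu_x$ on the nodes within $r/20$ of $x$, with barycenter $x$ and weights at most $1/\nu$.

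Let the points $z_a$ realize $\ell$. Put $u_a=\hat x_a-x_a$, which is zero at anchors, and
$$t_{ab}=\|z_a-z_b\|^2-\|x_a-x_b\|^2.$$
Suppose that weights $\omega_a$ sum to zero and satisfy $\sum_a\omega_ax_a=rv/4$ for a unit vector $v$. Projecting onto $v$ gives
$$\frac r2\Big\langle v,\sum_a\omega_au_a\Big\rangle\le\Big\|\sum_a\omega_az_a\Big\|^2-\Big\|\sum_a\omega_ax_a\Big\|^2=-\frac12\sum_{a,b}\omega_a\omega_bt_{ab}.\tag{9}$$

Fix an agent $i$ and a signed coordinate vector $v$. Let $\mu^0$ be the point mass at $i$, and let $\mu^j=\mu_{x_i+jrv/4}$ for $j\ge1$. Stop at the first index $J\le4/r$ at which $x_i+Jrv/4$ is within $r/2$ of the face in direction $v$. Then $\mu^J$ is supported on anchors. Any two distinct nodes in the union of the supports of $\mu^{j-1}$ and $\mu^j$ are within $r/2$. So they are linked, or they are both anchors and have $t_{ab}=0$.

Apply (9) to $\omega^j=\mu^j-\mu^{j-1}$ and sum over $j$. The left side telescopes, and we obtain
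$$-\langle v,u_i\rangle\le\frac1r\sum_{j=1}^J\sum_{a,b}|\omega^j_a\omega^j_b|\,|t_{ab}| .$$

Now sum over $i$ and $v$. For each $j$ and $v$, a given link $ab$ occurs for at most $C\nu$ agents $i$, with weight $|\omega^j_a\omega^j_b|\le\nu^{-2}$. The exception is $j=1$ with $i\in\{a,b\}$, where the weight is at most $1/\nu$. The total weight of a link is thus at most $C/(\nu r)$, and
$$\sum_i\|u_i\|\le\frac C{\nu r^2}\sum_e|t_e| .$$
Since $m\le C\nu N$, the claim follows.

*Theorem 4, lower bound.* Let $X$ consist of the points in $[0,1]^k$ of a cubic lattice of density $1.5\,\nu r_0^{-k}$. Link all pairs within $3r/4$ that are not both anchors. Let $X'$ be the image of $X$ under
$$x\mapsto x+\eta\,\chi(x)\,v,\qquad\chi(x)=\big(\tfrac14-\|x-(\tfrac12,\dots,\tfrac12)\|_\infty\big)_+ ,$$
where $v$ is a unit vector.

This map is the identity outside $[\frac14,\frac34]^k$ and changes every difference vector by at most $\eta$ times its length. The preimage of a cube of side $r_0$ therefore lies between cubes of sides $(1\pm C\eta)r_0$. So for $\nu\ge\nu_0(k)$ and $\eta\le\eta_0(k)$, both placements are $(\nu,2)$-regular with the same graph and anchors. Their squared link lengths differ by at most $2\eta r^2$.

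Take $q=\lceil2\log(2m)\rceil$ and $\eta=\min\{\eta_0,\theta(q)/(2r^2)\}$. Draw the bias of each link from Lemma 4, as in Appendix B. The two laws of the data are then within total variation $1/2$. The mean distance between corresponding agents is at least $c\eta$, so Le Cam's bound finishes the proof. ∎

*Theorem 5, upper bound.* Scale so that $r=1$, and let $\delta=\operatorname{err}(\hat\ell)$. We show that the position error is $O(\delta)$, with constants depending on $k$ and $\lambda$. Together with (5), this suffices. We may assume that $\delta$ is small.

Center the points $x_i$ and the points $z_i$ that realize $\hat\ell$. All have norm at most $1$. Multidimensional scaling returns the coordinates $\tilde x_i$ of $z_i$ along the top $k$ principal axes. Double centering gives
$$\operatorname{avg}_{i,j}|\langle z_i,z_j\rangle-\langle x_i,x_j\rangle|\le2\delta .$$

Let $X$ and $Z$ have rows $x_i^T$ and $z_i^T$, and let $\Sigma=X^TX/N$. The matrix $U=X(N\Sigma)^{-1/2}$ has orthonormal columns and entries $O(N^{-1/2})$. Hence
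$$U^T(ZZ^T/N)\,U=\Sigma+O(\delta).$$
So the top $k$ eigenvalues of $ZZ^T/N$ are at least those of $\Sigma$ minus $O(\delta)$. The traces of these two matrices differ by at most $\delta/2$, so the other eigenvalues sum to $O(\delta)$. Consequently $\tilde\Sigma=\operatorname{avg}_i\tilde x_i\tilde x_i^T\succeq\lambda I/2$, and
$$\operatorname{avg}_{i,j}|\langle\tilde x_i,\tilde x_j\rangle-\langle x_i,x_j\rangle|=O(\delta).\tag{10}$$

Multiply the differences in (10) by $x_j$ and average over $j$. With $T=\Sigma^{-1}\operatorname{avg}_jx_j\tilde x_j^T$, this gives
$$\operatorname{avg}_i\|T\tilde x_i-x_i\|=O(\delta).$$
Substituting into (10), we get $\operatorname{avg}_{i,j}|\tilde x_i^T(I-T^TT)\tilde x_j|=O(\delta)$. Multiplying by $\tilde x_i\tilde x_j^T$ and averaging gives $\tilde\Sigma(I-T^TT)\tilde\Sigma=O(\delta)$. Thus $T$ is within $O(\delta)$ of an orthogonal matrix, as required.

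*Theorem 5, lower bound.* Apply (8) at the placement in the hypothesis, with every $\eta_i$ equal to
$$\eta=\min\{\theta_1/(8r),\ \sqrt\lambda\,r\}.$$
The perturbed placements remain in the class. Moreover,
$$\operatorname{avg}_{ij}|\langle v,x_i^0-x_j^0\rangle|\ge\frac1r\operatorname{avg}_{ij}\langle v,x_i^0-x_j^0\rangle^2\ge8\lambda r .$$
So every length estimator has mean error at least $8\lambda r\eta$.

Any position estimate $(\tilde x_i)$ yields the length estimate $\min\{\|\tilde x_i-\tilde x_j\|^2,r^2\}$, whose error is at most $4r$ times the mean position error. The expected mean position error is therefore at least $2\lambda\eta$, which is of order $\sigma h(N)/r$. ∎
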